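# The Sample Size Needed to Test for Equivalence of Network Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe independent networks on $n$ nodes, generated by one unknown kernel (graphon). We ask how many are needed to test, in total variation, whether they follow a specified distribution or the same distribution as a second sample. There are $2^{(1+o(1))n^2/2}$ possible networks, yet we show that the minimax sample size is $4^n$ up to factors polynomial in $n$, with no regularity assumption on the kernel. The same number is necessary and sufficient to estimate the whole distribution. For kernels with values in $[a,b]$, let $C$ be the Shannon capacity of an edge whose probability is $a$ or $b$. Polynomially many networks suffice exactly when $nC=O(\log n)$, and for $nC\gg\log n$ the sample size is $\exp\{(2+o(1))nC\}$. If each network has its own kernel, the exponent rises to order $n^2C$.

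## 1 Introduction

We determine how many networks are needed to test a hypothesis on their distribution with power against every well-separated alternative. For networks on $n$ nodes that share a kernel, the answer is $4^n$ up to polynomial factors. It is the same for one-sample testing, two-sample testing and estimation.

The question arises from Maugis et al. (2020). They compare samples of brain networks by averaging the counts of a few subgraphs, and prove that these averages are asymptotically normal as the number of networks grows. They also point out that the chosen subgraphs may miss the difference between two kernels. Counting every subgraph removes this risk, but there are $S=2^{(1+o(1))n^2/2}$ graphs on $n$ nodes. How large must the sample be for a test to have no blind spot?

Formally, we observe $\mathcal G=(G_1,\dots,G_N)$, where the $G_i$ are independent and their nodes are not matched. We measure the separation between two kernels by the total variation distance between the networks they generate. This is the largest difference that any $[0,1]$-valued statistic of one network can show in expectation.

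Two lines of work are related. The first treats arbitrary distributions on $S$ points. One-sample testing then takes order $S^{1/2}$ observations (Paninski, 2008; Valiant and Valiant, 2017), two-sample testing takes order $S^{2/3}$ (Chan et al., 2014), and estimation takes order $S$. For networks all three are $2^{\Theta(n^2)}$. The second line treats network models. It gives rates for estimating a kernel from one large network, in squared error or cut distance (Gao et al., 2015; Klopp and Verzelen, 2019), and for estimating a smooth kernel from several networks (Sogan and Rebafka, 2026). Closest to our question, Ghoshdastidar et al. (2020) show that, with matched nodes and independent edges, a few networks cannot detect separation in total variation. Dan (2026) finds the number of unmatched networks needed to tell an Erdős–Rényi model from a planted two-block model. To our knowledge, no bound of the form $2^{o(n^2)}$ was available for general kernels.

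We prove matching upper and lower bounds. The upper bound holds because, on $n$ nodes, every kernel is close in total variation to a blockmodel with about $2^n$ blocks, and so with about $4^n$ parameters. The lower bound shows that a test may need about one network for each parameter. The savings that testing enjoys over estimation for general distributions therefore disappear. Both bounds extend to kernels with values in any interval, including sparse ones.

The results have limits. The optimal procedure searches exhaustively over blockmodels. The one-sample lower bound concerns the hardest null, and we show that some nulls are easier. We have not optimized the polynomial factors.

We first introduce the model and the capacity of an edge. We then treat samples from one kernel, followed by samples in which the kernel varies, and apply the results to sparse networks. Proofs are in the Appendix.

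## 2 Network Distributions in Kernel Based Random Graphs

All graphs are simple, logarithms are natural, and $\mathrm{TV}$ denotes total variation distance. We fix $n\ge2$ and $0\le a<b\le1$. The values $a$ and $b$ may depend on $n$.

**Definition 1 (Kernel and random graph).** A kernel is a symmetric measurable map $f:[0,1]^2\to[a,b]$. To draw from $G_n(f)$, give the nodes independent uniform positions $x_1,\dots,x_n$, and join each pair $uv$ independently with probability $f(x_u,x_v)$. We write
$$d_n(f,f')=\mathrm{TV}\big(G_n(f),G_n(f')\big).$$

A blockmodel with $K$ blocks is a kernel that is constant on the products of the parts of a partition of $[0,1]$ into $K$ sets. The distance $d_n$ is half the $\ell_1$ distance between the vectors of induced densities of all $n$-node graphs. It vanishes exactly when all subgraph counts have the same expectation under $G_n(f)$ and $G_n(f')$.

**Definition 2 (Sample sizes).** Fix $\varepsilon\in(0,1/2)$. We write $N_{\rm one}$, $N_{\rm two}$ and $N_{\rm est}$ for the least $N\ge1$ at which the following tasks can be performed with probability at least $2/3$, uniformly over all kernels involved.

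- *One-sample test.* Given $f_0$ and $N$ draws from $G_n(f)$, accept if $d_n(f,f_0)=0$ and reject if $d_n(f,f_0)\ge\varepsilon$.
- *Two-sample test.* Given $N$ draws from each of $G_n(f)$ and $G_n(f')$, accept if $d_n(f,f')=0$ and reject if $d_n(f,f')\ge\varepsilon$.
- *Estimation.* Given $N$ draws from $G_n(f)$, return a distribution within total variation distance $\varepsilon$ of $G_n(f)$.

These sample sizes are governed by the information that one edge can carry. Let $\mathrm{Ber}_p$ be the Bernoulli mass function, and let $D(p\|q)$ be the Kullback–Leibler divergence of $\mathrm{Ber}_p$ from $\mathrm{Ber}_q$.

**Definition 3 (Edge capacity).** Let $q$ be the unique point of $(a,b)$ with $D(a\|q)=D(b\|q)$. We call the common value $C=C(a,b)$ the edge capacity, and set
$$\iota(p,y)=\log\frac{\mathrm{Ber}_p(y)}{\mathrm{Ber}_q(y)}.$$

This is the Shannon capacity of the channel that turns $p\in[a,b]$ into a Bernoulli$(p)$ bit. For example, $C(0,1)=\log2$. The log-likelihood ratio of $r$ edges exceeds $rC$ by little, uniformly in $a$ and $b$. To state this, put
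$$w(r,t)=\begin{cases}0&\text{if }[a,b]=[0,1],\\ 4\sqrt{rCt}+4t&\text{otherwise.}\end{cases}$$

**Lemma 1 (Information in $r$ edges).** *Let $Y_j\sim\mathrm{Ber}_{p_j}$, $j\le r$, be independent, with $p_j\in[a,b]$. For $t>0$,*
$$\mathbb P\Big[\sum_j\iota(p_j,Y_j)>rC+w(r,t)\Big]\le e^{-t}.$$
*If every $p_j$ is $a$ or $b$, then also*
$$\mathbb P\Big[\sum_j\iota(p_j,Y_j)<rC-w(r,t)\Big]\le e^{-t}.$$

## 3 The simple case: One kernel for all networks

Our main result gives the exact exponent of all three sample sizes.

**Theorem 1 (Minimax sample size).** *There is a constant $c$, depending only on $\varepsilon$, such that each $N\in\{N_{\rm one},N_{\rm two},N_{\rm est}\}$ satisfies*
$$\big|\log N-2nC\big|\le c\big(\sqrt{nC\log n}+\log n\big).$$
*For unrestricted kernels, that is for $[a,b]=[0,1]$,*
$$n^{-c}\,4^n\le N\le n^{c}\,4^n .$$

The upper bound has a simple source. A node has fewer than $n$ edges, so a network can distinguish only about $e^{nC}$ kinds of node.

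**Theorem 2 (Approximation and estimation).** *For $\eta\in(0,1)$, let*
$$K=n\Big\lceil 4n^2\eta^{-2}\exp\big\{nC+w\big(n,\log(4n/\eta)\big)\big\}\Big\rceil .$$

*(i) There is a set $\mathcal N$ of at most $(4n^2/\eta)^{K^2}$ blockmodels, each with $K$ equal blocks, such that every kernel is within $d_n$-distance $\eta$ of a member of $\mathcal N$.*

*(ii) Let $G_i\sim G_{n_i}(f)$, $i\le N$, be independent, with all $n_i\ge n$. There is an estimator $\hat f$, depending only on the average frequencies of the induced $n$-node subgraphs, such that $d_n(\hat f,f)\le5\eta$ with probability at least $1-\alpha$ whenever*
$$N\ge\eta^{-2}\big\{K^2\log(4n^2/\eta)+\log(2/\alpha)\big\}.$$

Part (i) applies the soft covering method of information theory (Wyner, 1975; Han and Verdú, 1993) to one node at a time. Steinberg (1998) studies soft covering with several independent inputs. Part (ii) uses the minimum distance estimator of Yatracos (1985).

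For the lower bound we hide a table of $K^2$ signs in the kernel, again with $K$ close to $e^{nC}$. Put $\bar p=(a+b)/2$ and $\Delta=(b-a)/4$.

**Definition 4 (The kernels $f_T$ and $f_0$).** Fix $\beta\in(0,1/2)$ and disjoint sets of *names* $\mathcal A,\mathcal L,\mathcal R$, of sizes $n^3,K,K$. Fix a symmetric array $\Theta$, indexed by pairs of names, with entries in $\{a,b\}$. Let $T\in\{\pm1\}^{\mathcal L\times\mathcal R}$.

Each node $u$ is independently an *anchor*, a *left* node or a *right* node, with probabilities $1-2\beta,\beta,\beta$. It independently receives a uniform name $z_u$ from $\mathcal A$, $\mathcal L$ or $\mathcal R$ respectively, a uniform sign $s_u$, and a uniform vector $\xi_u\in\{\pm1\}^{\mathcal L\cup\mathcal R}$.

Under both kernels, a pair $uv$ containing an anchor is joined with probability $\Theta(z_u,z_v)$. Two left nodes, or two right nodes, are joined with probability $\bar p$. A left node $u$ and a right node $v$ are joined with probability
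$$\begin{aligned}
&\bar p+\Delta\,s_us_v\,T(z_u,z_v)&&\text{under }f_T,\\
&\bar p+\Delta\,\{s_u\xi_v(z_u)+s_v\xi_u(z_v)\}&&\text{under }f_0 .
\end{aligned}$$

Both are blockmodels with values in $[a,b]$. Each ingredient has one purpose. The edges to the anchors spell out the names, so an observer who knows $T$ can recognize $f_T$ from a single network. The signs ensure that a network shows only products of entries of $T$ around cycles, so two networks that share one entry give nothing away. The vectors $\xi$ let $f_0$ reproduce the correlation that $f_T$ creates when a name is repeated within one network.

**Theorem 3 (Distant kernels that no test detects).** *There are absolute constants $c_0,n_0$ with the following property. If $n\ge n_0$ and $nC\ge c_0\log n$, one can choose $\beta$, $\Theta$ and $K$, with*
$$\log K\ge nC-w(n,2\log n)-c_0\log n,$$
*such that the following hold for a uniformly random table $T$.*

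*(i) With probability at least $1-1/\log n$, we have $d_n(f_T,f_0)\ge1-1/\log n$.*

*(ii) Fix sizes $n_1,\dots,n_N\le m$. Draw $T$ once, and then draw $N$ independent networks of these sizes from $f_T$. The law of this sample is within total variation distance $20Nm^4/K^2$ of the law of a sample from $f_0$.*

Thus, when $Nm^4=o(K^2)$, no test does appreciably better than guessing, even against alternatives that are almost singular to the null. The signs act as in the censored blockmodel (Abbe et al., 2014). Producing many independent outputs from a few look-ups in one random table is an idea from hashing (Siegel, 2004).

**Remark 1 (Networks of unequal sizes).** Suppose that the hypotheses concern $d_n$, but the observed networks have arbitrary sizes between $n$ and $m$. Theorems 2 and 3 still apply. The sample size remains $\exp\{(2+o(1))nC\}$ as long as $\log m=o(nC)$.

The worst case over $f_0$ in Definition 2 matters. For the uniform null, a collision count is enough to halve the exponent.

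**Proposition 1 (An easier null).** *Let $[a,b]=[0,1]$ and $n\ge4$. Under $G_n(f)$, nodes $1$ and $2$ have the same neighbors among the other nodes with probability at least*
$$2^{-(n-2)}\big\{1+d_n(f,1/2)^2/n\big\},$$
*with equality for $f\equiv1/2$. Hence $O(n^22^n/\varepsilon^4)$ networks suffice to test this null against all kernels.*

## 4 The general case: One kernel for each network

Maugis et al. (2020) also allow the kernel to vary across the sample, and their central limit theorem survives this change. The sample size of Theorem 1 does not, even when the kernels are independent draws from a fixed distribution $\Lambda$. The networks are then independent draws from the mixture
$$G_n(\Lambda)=\int G_n(f)\,d\Lambda(f).$$

**Theorem 4 (Cost of heterogeneity).** *In Definition 2, replace the laws $G_n(f)$ by the mixtures $G_n(\Lambda)$. There is a constant $c$, depending only on $\varepsilon$, such that each of the three sample sizes satisfies*
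$$\frac12\binom n2C-c\,n\log n\;\le\;\log N\;\le\;\binom n2C+c\,n .$$

For $[a,b]=[0,1]$, the lower bound has the same leading exponent as the one-sample bound for arbitrary distributions on graphs. The saving in Theorem 1 therefore comes from the networks sharing a kernel, and not from exchangeability of the nodes.

## 5 When do polynomially many networks suffice?

Theorem 1 is uniform in $a$ and $b$, so it covers sparse networks and weak signals.

**Corollary 1 (Polynomial sample size).** *With one kernel, each of the three sample sizes is bounded by a polynomial in $n$ if and only if $nC=O(\log n)$. For kernels with values in $[0,d/n]$, this holds if and only if $d=O(\log n)$.*

The first statement is immediate from Theorem 1. For the second, solving $D(0\|q)=D(\rho\|q)$ gives
$$C(0,\rho)=\log\big\{1+\rho(1-\rho)^{(1-\rho)/\rho}\big\}.$$
This is of order $\rho$ throughout $(0,1]$, and is asymptotic to $\rho/e$ as $\rho\to0$.

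When edge probabilities are $O(\log n/n)$, the entire distribution can thus be estimated from polynomially many networks, however irregular the kernel. Table 1 lists three regimes beyond this range.

| Values of the kernel | $C$ | $\log N$, one kernel | $\log N$, varying kernels |
|---|---|---|---|
| $[0,1]$ | $\log2$ | $\sim n\log4$ | $\asymp n^2$ |
| $[0,d/n]$, with $\log n\ll d\ll n$ | $\sim d/(en)$ | $\sim2d/e$ | $\asymp nd$ |
| $[\frac12-\delta,\frac12+\delta]$, with $\frac{\log n}{n}\ll\delta^2\ll1$ | $\sim2\delta^2$ | $\sim4n\delta^2$ | $\asymp n^2\delta^2$ |

*Table 1: Sample sizes for one-sample testing, two-sample testing and estimation.*

## 6 Discussion

On $n$ nodes, the kernel model behaves like a blockmodel with about $e^{nC}$ blocks. Its minimax sample size is about the number of parameters of that blockmodel, for testing as well as for estimation.

This bears on the practice of testing with a few interpretable subgraphs. For dense networks on $70$ nodes, as in the connectome study of Maugis et al. (2020), a rate of $4^n$ suggests that any feasible test must choose which alternatives to detect. For sparse networks, Corollary 1 shows that a polynomial sample can contain enough information to avoid this choice.

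We do not know whether the tests of Corollary 1 can run in polynomial time. The exact exponent for a given null is also open, even in the setting of Proposition 1.

## APPENDIX A: Properties of the edge capacity

For $q'\ge q$ we have $D(a\|q')\ge C$, and for $q'\le q$ we have $D(b\|q')\ge C$. Hence $C\le\max\{D(a\|q'),D(b\|q')\}$ for every $q'$. Put $\sigma^2=\bar p(1-\bar p)$. Taking $q'=1/2$, and then $q'=\bar p$ together with the $\chi^2$ bound on the divergence, gives
$$C\le\log2,\qquad C\le4\Delta^2/\sigma^2\le4\sigma^2. \tag{1}$$
The last inequality uses $2\Delta\le\min(\bar p,1-\bar p)\le2\sigma^2$.

**Proof of Lemma 1.** If $[a,b]=[0,1]$, then $q=1/2$. Each term is at most $\log2$, with equality when $p_j\in\{0,1\}$. This proves the lemma in that case, and we turn to general $a,b$.

*Bounding the likelihood ratio.* The derivative of $p\mapsto D(p\|q)$ is
$$\log\frac pq+\log\frac{1-q}{1-p},$$
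and it has average zero over $[a,b]$. Suppose that $q<b/e$. The average of $\log p$ over $[a,b]$ is at least its average over $[0,b]$, which is $\log b-1$. So the first term has positive average. By Jensen's inequality the second does too, because $\bar p\ge b/2>q$. This is a contradiction, so $b\le eq$. By symmetry $1-a\le e(1-q)$. Thus $L=e^{\iota(p,y)}$ lies in $[0,e]$ for all $p\in[a,b]$. This bound also follows from Majani and Rumsey (1991).

*Bounding the moment generating function.* Let $h(L)=L\log L-L+1\ge0$, so that $D(p\|q)=\mathbb E_q\,h(L)$. We claim that
$$\max(L,\sqrt L)\log^2L\le4h(L)\qquad(0\le L\le e). \tag{2}$$
On $[1,e]$, the function $4h(L)-L\log^2L$ starts at zero and has derivative $(2-\log L)\log L\ge0$. For $L=x^2<1$, use $x\log^2x\le(1-x)^2$ and $h(x^2)-(1-x)^2=2xh(x)\ge0$. This proves (2).

Taylor's formula gives $e^x\le1+x+\frac12x^2\max(1,e^x)$. For $|\theta|\le1/2$, it follows that
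$$\mathbb E_p\,e^{\theta\iota}\le1+\theta D(p\|q)+\theta^2\,\mathbb E_q\big[\max(L,\sqrt L)\log^2L\big]\le\exp\big\{(\theta+4\theta^2)D(p\|q)\big\}.$$
By convexity $D(p\|q)\le C$ on $[a,b]$, with equality at the endpoints. So, for $0<\theta\le1/2$, each probability in the lemma is at most $\exp\{-\theta w(r,t)+4\theta^2rC\}$. Choose $\theta=\min\{1/2,\sqrt{t/(4rC)}\}$. Then $\theta w(r,t)\ge2t$ and $4\theta^2rC\le t$. ∎

We also need a standard form of soft covering (see Han and Verdú, 1993; Cuff, 2013). We include its proof.

**Lemma 2 (Soft covering).** *Let $V(\cdot\mid x)$ and $Q$ be distributions on a finite set. Let $X,X_1,\dots,X_M$ be independent and identically distributed, and let $Y\sim V(\cdot\mid X)$ have marginal law $\bar V$. For every $\gamma$,*
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_{k=1}^MV(\cdot\mid X_k),\ \bar V\Big)\le\mathbb P\big[V(Y\mid X)>e^\gamma Q(Y)\big]+\frac12\sqrt{e^\gamma/M}.$$

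**Proof.** Write $V=V_1+V_2$, where $V_1=V\,1_{\{V\le e^\gamma Q\}}$. By the triangle inequality, $V_2$ contributes at most the first term. The average of the $V_1(y\mid X_k)$ has variance at most $e^\gamma Q(y)\bar V(y)/M$. Sum the standard deviations over $y$, and use $\sum_y\{Q(y)\bar V(y)\}^{1/2}\le1$. ∎

## APPENDIX B: The sufficient sample size

**Proof of Theorem 2(i).** Put $t=\log(4n/\eta)$, $\gamma=nC+w(n,t)$ and $M=K/n$. Draw independent uniform points $X_1,\dots,X_K$. Let $g$ be the blockmodel with $K$ equal blocks and entries $f(X_k,X_l)$. We bound $\mathbb E\,d_n(g,f)$.

*Separating the nodes.* Under $G_n(g)$, the nodes pick their blocks with replacement. Picking without replacement changes the law by at most $n^2/(2K)\le\eta/4$.

A pick without replacement can be made in two steps. First split $[K]$ uniformly at random into $n$ ordered groups of size $M$. Then let node $j$ pick uniformly from group $j$. Total variation is convex and the $X_k$ are exchangeable, so it suffices to bound the expected distance for one fixed split.

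*Replacing one node at a time.* Given the $X_k$, let $R_j$ be the law of the network when nodes $1,\dots,j$ take positions from their groups and the other nodes take fresh uniform positions. Thus $R_0=G_n(f)$, and $R_n$ is the law for the fixed split.

Under $R_{j-1}$ and $R_j$, the positions $(x_i)_{i\ne j}$ have the same law. Given these positions, the edges not incident to $j$ have the same law and are independent of the edges incident to $j$. Let $V(\cdot\mid x)$ be the product of the laws $\mathrm{Ber}_{f(x,x_i)}$, $i\ne j$. The edges incident to $j$ have conditional law $\int V(\cdot\mid x)\,dx$ under $R_{j-1}$. Under $R_j$, their conditional law is the average of $V(\cdot\mid X_k)$ over group $j$.

Group $j$ is independent of $(x_i)_{i\ne j}$. We may therefore apply Lemma 2 conditionally on these positions, with $Q=\mathrm{Ber}_q^{\otimes(n-1)}$. With Lemma 1, this gives
$$\mathbb E\,\mathrm{TV}(R_{j-1},R_j)\le e^{-t}+\frac12\sqrt{e^\gamma/M}\le\frac{\eta}{2n}.$$
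Summing over $j$, we find $\mathbb E\,d_n(g,f)\le3\eta/4$. Some realization of $g$ satisfies this bound.

*Rounding.* Fix a grid in $[a,b]$ with mesh at most $\eta/(2n^2)$ and at most $4n^2/\eta$ points. Rounding the entries of $g$ to the grid changes $G_n(g)$ by at most $\binom n2\eta/(2n^2)\le\eta/4$. Let $\mathcal N$ consist of all blockmodels with $K$ equal blocks and entries on the grid. ∎

**Proof of Theorem 2(ii).** Write $P_g=G_n(g)$. Let $\mathcal E$ be the family of sets $\{G:P_g(G)>P_{g'}(G)\}$, for $g,g'\in\mathcal N$. These sets are closed under isomorphism.

For $E\in\mathcal E$, let $\hat\mu(E)$ be the average over $i$ of the fraction of $n$-node subsets of $G_i$ that induce a graph in $E$. This is an average of $N$ independent $[0,1]$-valued variables with mean $P_f(E)$. By Hoeffding's inequality,
$$\max_{E\in\mathcal E}|\hat\mu(E)-P_f(E)|\le\eta$$
except with probability $2|\mathcal N|^2e^{-2N\eta^2}\le\alpha$.

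Let $\hat f$ minimize $\max_E|P_g(E)-\hat\mu(E)|$ over $g\in\mathcal N$, and let $g^*\in\mathcal N$ satisfy $d_n(g^*,f)\le\eta$. On the event above, the criterion is at most $2\eta$ at $g^*$, and hence at $\hat f$. The distance $d_n(\hat f,g^*)$ is attained on a set of $\mathcal E$, so it is at most $4\eta$. Therefore $d_n(\hat f,f)\le5\eta$. ∎

## APPENDIX C: The necessary sample size

We first prove part (ii) of Theorem 3, which holds for every choice of $\beta$, $\Theta$ and $K$.

**Proof of Theorem 3(ii).** Put $x=Nm^4/K^2$. We may assume that $x\le1/20$. Condition on the names of all nodes in all networks, which have the same law under both hypotheses. The edges other than the left–right edges then have the same law under both hypotheses and are independent of the left–right edges. So we need only compare the left–right edges. We pass through an intermediate model in which each network has its own independent uniform table.

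*From one table to $N$ tables.* The left–right edges depend on the table and the node signs only through the signs $\tau_{uv}=s_us_vT(z_u,z_v)$. The joint law of these is determined by the moments
$$\mathbb E\prod_{i=1}^N\prod_{uv\in J_i}\tau_{uv}, \tag{3}$$
where $J_i$ is a set of left–right pairs in network $i$.

Call a set of pairs *even* if all its degrees are even. Let $\bar J_i\subset\mathcal L\times\mathcal R$ consist of the pairs of names that occur an odd number of times in $J_i$. If $J_i$ is even, so is $\bar J_i$.

With one table, (3) equals $1$ if all $J_i$ are even and the $\bar J_i$ have empty symmetric difference. With $N$ tables, it equals $1$ if all $J_i$ are even and all $\bar J_i$ are empty. In both models it is $0$ otherwise. The two conditional laws thus agree unless there is a *relation*: a nonempty set $I$ of networks, with even sets $J_i$ for $i\in I$, such that the $\bar J_i$ are nonempty and have empty symmetric difference.

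Take a relation with $\ell=|I|$ minimal. Then $\ell\ge2$. Link $i$ and $j$ when $\bar J_i\cap\bar J_j\ne\emptyset$. Each connected component is itself a relation, so there is only one component. Choose a spanning tree of it.

Call two distinct non-anchor nodes with the same name a *match*. Each tree edge $ij$ supplies one left match and one right match between networks $i$ and $j$. These $2(\ell-1)$ matches form a forest on the nodes. Indeed, a cycle would lie on one side, and so would give a closed walk in the tree with no repeated edge.

Let $c_z$ be the number of $i\in I$ for which the name $z$ is an endpoint in $\bar J_i$. No $c_z$ equals $1$, because the symmetric difference is empty. Each $\bar J_i$ is nonempty, even and bipartite, so it has at least four endpoints. Hence
$$\sum_{z:\,c_z>0}(c_z-1)\ge\frac12\sum_zc_z\ge2\ell .$$
The graph of all matches among these $\ell$ networks therefore has spanning forests with at least $2\ell$ edges. So our forest extends, by two further matches, to a forest with $2\ell$ edges.

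A given forest of $2\ell$ node pairs consists entirely of matches with probability at most $K^{-2\ell}$. To see this, reveal the names outward from a root in each component. We now sum over the set $I$, the tree, the two pairs for each tree edge, and the two further pairs:
$$\mathbb P[\text{a relation exists}]\le\sum_{\ell\ge2}\frac{N^\ell}{\ell!}\,\ell^{\ell-2}\,m^{4(\ell-1)}(\ell m)^4K^{-2\ell}\le\sum_{\ell\ge2}\ell^2(ex)^\ell\le3x .$$

*From $N$ tables to $f_0$.* Given the names, the networks are independent in both of these models. Consider one network in which no right name is repeated.

Under $f_0$, the signs $\xi_u(z_v)$, for $u$ left and $v$ right, are then independent of each other and of the remaining variables in the edge probabilities. Each enters only one edge probability, and does so linearly. Averaging over them leaves the edge probabilities $\bar p+\Delta s_u\xi_v(z_u)$.

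When the network has its own table, the vectors $s_vT(\cdot,z_v)$, for $v$ right, are independent and uniform on $\{\pm1\}^{\mathcal L}$. They are also independent of the left signs. The same is true of the restrictions of the $\xi_v$ to $\mathcal L$, so the two conditional laws agree.

By symmetry, they also agree when no left name is repeated. A network repeats both a left name and a right name with probability at most $m^4/K^2$. This step therefore costs at most $x$, and the total distance is at most $4x$. ∎

**Proof of Theorem 3(i).** Set
$$k=\Big\lceil\frac{1000\log n}{C}\Big\rceil,\qquad\beta=\frac{2k}n,\qquad r=n-6k,\qquad t=2\log n,$$
$$K=\big\lfloor n^{-2}e^{rC-w(r,t)}\big\rfloor .$$
For large $c_0$ and $n_0$, we have $k\le n/10$ and $K\ge n^3$, and $K$ satisfies the bound in the theorem. By (1), $k\ge1000\log n$.

Draw the entries of $\Theta$ independently, up to symmetry, from the distribution on $\{a,b\}$ with mean $q$. We construct a set $E(\Theta,T)$ of graphs that is likely under $f_T$ and unlikely under $f_0$.

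*Guessing and decoding.* A *guess* specifies:

- which nodes are left and which are right, with between $k$ and $3k$ of each;
- distinct names for the first $k$ anchors;
- signs $\hat s_u$ for the first $k$ left nodes and the first $k$ right nodes.

There are at most $(n+1)^{6k}n^{3k}4^k\le n^{10k}$ guesses.

To *decode* a node $u$ of a graph $G$ from a set $B$ of anchors with assigned names $\hat z_v$, choose the candidate name $z$ that maximizes the score
$$\sum_{v\in B}\iota\big(\Theta(z,\hat z_v),G_{uv}\big).$$
The candidates are the names of the kind guessed for $u$ that are not used in $B$. Ties are broken in a fixed order.

Given a guess, decode all other anchors from the first $k$ anchors. Then decode the first $k$ left and the first $k$ right nodes from the first $r$ anchors. Summing over the $k^2$ pairs formed by these left and right nodes, put
$$Z=\sum_{u,v}\hat s_u\hat s_vT(\hat z_u,\hat z_v)(G_{uv}-\bar p),\qquad W=\sum_{u,v}(G_{uv}-\bar p)^2 .$$
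Let $G\in E(\Theta,T)$ if, for some guess, these $2k$ decoded names are distinct, $Z\ge k^2\Delta/2$ and $W\le2k^2\sigma^2$.

*Probability under $f_0$.* Here $T$ is independent of $(G,\Theta)$, and decoding does not use $T$. Fix $G$, $\Theta$ and a guess for which the decoded names are distinct and $W\le2k^2\sigma^2$. Then $Z$ is a weighted sum of independent uniform signs, and the squared weights sum to $W$. By Hoeffding's inequality and (1),
$$\mathbb P\big[Z\ge k^2\Delta/2\big]\le\exp\Big(-\frac{k^2\Delta^2}{16\sigma^2}\Big)\le e^{-k^2C/64}\le n^{-15k}.$$
Summing over guesses gives $\mathbb P[G\in E(\Theta,T)]\le n^{-5k}$.

*Decoding succeeds under $f_T$.* By Chernoff's bound, the numbers of left and right nodes both lie in $[k,3k]$, except with probability $4e^{-k/6}$. Every name has probability at most $n^{-3}$, so all names are distinct except with probability $1/n$. Condition on names with these properties, and use the correct guess.

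We use the random coding argument of Shannon (1957). Consider decoding $u$ from $j$ anchors that carry their true names, and put $\gamma=jC-w(j,t)$. By Lemma 1, the true name of $u$ scores below $\gamma$ with probability at most $n^{-2}$.

For a false candidate $z$, the entries $\Theta(z,z_v)$, $v\in B$, are independent of each other and of the edges $G_{uv}$, $v\in B$. They have mean $q$, so the exponential of the score has mean one. By Markov's inequality, $z$ scores at least $\gamma$ with probability at most $e^{-\gamma}$.

For an anchor, $j=k$ and there are at most $n^3$ candidates. Since $kC\ge1000\log n$, we have $\gamma\ge5\log n$. For a left or right node, $j=r$ and there are $K\le n^{-2}e^\gamma$ candidates. In both cases the error probability is at most $2n^{-2}$. If none of these errors occurs, both rounds of decoding are correct. This has probability at least $1-2/n$.

*The statistic is large under $f_T$.* Evaluate $Z$ and $W$ at the true names and signs. Given the node variables and $T$, the terms of each sum are independent, and each term of $Z$ has mean $\Delta$. Since $\Delta\le\frac12\min(\bar p,1-\bar p)$, we have
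$$\mathbb E(G_{uv}-\bar p)^4\le\mathbb E(G_{uv}-\bar p)^2\le\tfrac32\sigma^2 .$$
Chebyshev's inequality and (1) now give
$$\mathbb P\big[Z<k^2\Delta/2\big]+\mathbb P\big[W>2k^2\sigma^2\big]\le\frac{6\sigma^2}{k^2\Delta^2}+\frac6{k^2\sigma^2}\le\frac{48}{k^2C}\le\frac{48}{10^6\log^2n}.$$

*Conclusion.* The distance $d_n(f_T,f_0)$ is at least the difference between the two probabilities of $E(\Theta,T)$. For $n\ge n_0$, the bounds above yield
$$\mathbb E_{\Theta,T}\big[1-d_n(f_T,f_0)\big]\le1/\log^2n .$$
Fix a $\Theta$ for which the expectation over $T$ satisfies this bound, and apply Markov's inequality. ∎

## APPENDIX D: Remaining proofs

**Proof of Theorem 1.** For the upper bounds, apply Theorem 2 with $\eta=\varepsilon/25$ and $\alpha=1/6$. Each sample then yields an estimate within $\varepsilon/5$ of its law, with probability at least $5/6$. Reject when the estimate is farther than $\varepsilon/2$ from the null, or from the other estimate. All three tasks are solved with
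$$\log N\le2nC+2w\big(n,\log(100n/\varepsilon)\big)+O_\varepsilon(\log n).$$

The lower bounds follow from $N\ge1$, by enlarging $c$, if $nC<c_0\log n$ or if $n$ is bounded in terms of $\varepsilon$. So assume that Theorem 3 applies, that $\log n\ge8$, and that $1-1/\log n>2\varepsilon$.

A solution of any of the three tasks gives a test of $f_0$ against the kernels at distance more than $2\varepsilon$ from it. For the two-sample task, simulate the second sample from $f_0$. For estimation, reject when the estimate is farther than $\varepsilon$ from $G_n(f_0)$.

This test rejects with probability at most $1/3$ under $f_0$. By Theorem 3(i), it rejects with probability at least $\frac23\cdot\frac78=\frac7{12}$ under a random $f_T$. Theorem 3(ii) then gives $20Nn^4/K^2\ge1/4$, so
$$\log N\ge2nC-2w(n,2\log n)-O(\log n).$$
Both claims follow from the definition of $w$. ∎

**Proof of Proposition 1.** Let $U=2f-1$ and $Z=\int U(x,y)U(x',y)\,dy$, where $x,x'$ are independent and uniform. Two nodes have the same neighbors among $j$ other nodes with probability $2^{-j}(1+\chi_j)$, where
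$$\chi_j=\mathbb E(1+Z)^j-1=\sum_{i=1}^j\binom ji\mathbb EZ^i .$$
Each moment $\mathbb EZ^i=\mathbb E\{\int\prod_{l\le i}U(x,y_l)\,dx\}^2$ is nonnegative, so $\chi_j$ is nondecreasing in $j$. We have $\binom{n-1}i\le(n-1)\binom{n-2}i$ for $i\le n-2$, and $\mathbb EZ^{n-1}\le\mathbb EZ^2\le\chi_{n-2}$. Hence $\chi_{n-1}\le n\chi_{n-2}$.

Consider the edges from node $j+1$ to the earlier nodes, given $x_1,\dots,x_j$. The expected $\chi^2$ divergence of their law from the uniform law is $\chi_j$. Pinsker's inequality, the chain rule and convexity give
$$2d_n(f,1/2)^2\le\mathrm{KL}\big(G_n(f)\,\|\,G_n(1/2)\big)\le\sum_{j<n}\chi_j\le2n\chi_{n-2}.$$
This is the stated inequality. The sample size follows from Chebyshev's inequality for the number of networks in which nodes $1$ and $2$ have the same neighbors. ∎

**Proof of Theorem 4.** Put $r=\binom n2$ and $Q=\mathrm{Ber}_q^{\otimes r}$.

*Upper bound.* Every $G_n(\Lambda)$ is a mixture of the $2^r$ product laws whose edge probabilities are $a$ or $b$. Let $\eta=\varepsilon/25$, $\gamma=rC+w(r,\log(2/\eta))$ and $M=\lceil e^\gamma/\eta^2\rceil$. By Lemmas 1 and 2, the mixture is within $\eta$ of an average of $M$ such product laws. There are at most $2^{rM}$ such averages.

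Apply the estimator in the proof of Theorem 2(ii) to these averages, with $\hat\mu$ the empirical distribution of the labeled networks. As in Theorem 1, this solves all three tasks with $O(rM/\eta^2)$ networks. The logarithm of this number is at most $rC+O_\varepsilon(n)$.

*Lower bound.* Let $\Lambda_0$ be the law of a blockmodel with $n^3$ equal blocks whose entries are drawn independently, up to symmetry, from $\{a,b\}$ with mean $q$. The nodes fall in distinct blocks except with probability $1/n$, so $\mathrm{TV}(G_n(\Lambda_0),Q)\le1/n$.

Now put $\gamma=rC-w(r,\log n)$ and $M=\lfloor e^\gamma n^{-3n-1}\rfloor$. The claim is trivial if $M=0$ or if $n$ is bounded in terms of $\varepsilon$, so we assume that $M\ge1$ and $1-4/n>2\varepsilon$. Let $\Lambda$ be uniform on $M$ independent draws from $\Lambda_0$.

Let $E$ be the set of graphs whose likelihood ratio against $Q$ is at least $e^\gamma$ for one of these $M$ kernels and some assignment of the nodes to distinct blocks. Lemma 1 shows that $E$ has probability at least $1-2/n$ under $G_n(\Lambda)$. Markov's inequality gives $Q(E)\le Mn^{3n}e^{-\gamma}\le1/n$. Hence, for every realization of $\Lambda$,
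$$\mathrm{TV}\big(G_n(\Lambda),G_n(\Lambda_0)\big)\ge1-4/n .$$

On the other hand, $N$ networks from $G_n(\Lambda)$ use distinct draws except with probability $N^2/M$. On that event, after averaging over $\Lambda$, they are independent with law $G_n(\Lambda_0)$. A successful test therefore needs $N^2/M\ge1/3$. The reductions in the proof of Theorem 1 extend this to all three tasks, and $\log M\ge rC-O(n\log n)$. ∎

## References

Abbe, E., A. S. Bandeira, A. Bracher, and A. Singer (2014). Decoding binary node labels from censored edge measurements: Phase transition and efficient recovery. *IEEE Trans. Netw. Sci. Eng. 1*, 10–22.

Chan, S.-O., I. Diakonikolas, G. Valiant, and P. Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*, pp. 1193–1203.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory 59*, 7071–7096.

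Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Gao, C., Y. Lu, and H. H. Zhou (2015). Rate-optimal graphon estimation. *Ann. Statist. 43*, 2624–2652.

Ghoshdastidar, D., M. Gutzeit, A. Carpentier, and U. von Luxburg (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist. 48*, 2208–2229.

Han, T. S. and S. Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory 39*, 752–772.

Klopp, O. and N. Verzelen (2019). Optimal graphon estimation in cut distance. *Probab. Theory Related Fields 174*, 1033–1090.

Majani, E. E. and H. Rumsey (1991). Two results on binary-input discrete memoryless channels. In *Proc. IEEE International Symposium on Information Theory*, p. 104.

Maugis, P.-A. G., S. C. Olhede, C. E. Priebe, and P. J. Wolfe (2020). Testing for equivalence of network distribution using subgraph counts. *J. Comput. Graph. Statist. 29*, 455–465. arXiv:1701.00505.

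Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory 54*, 4750–4755.

Shannon, C. E. (1957). Certain results in coding theory for noisy channels. *Information and Control 1*, 6–25.

Siegel, A. (2004). On universal classes of extremely random constant-time hash functions. *SIAM J. Comput. 33*, 505–543.

Sogan, R. B. and T. Rebafka (2026). Low-complexity and consistent graphon estimation from multiple networks. arXiv:2603.15578.

Steinberg, Y. (1998). Resolvability theory for the multiple-access channel. *IEEE Trans. Inform. Theory 44*, 472–487.

Valiant, G. and P. Valiant (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput. 46*, 429–455.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory 21*, 163–179.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist. 13*, 768–774.
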